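# Normalization Determines the Minimax Regret of Multi-model Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-episodic reinforcement learning with $m$ Lipschitz candidate models that are persistently excited with margin $\Delta$. Muehlebach, He and Jordan state a policy regret of order $(\ln m+\ln N)/\Delta$ over $N$ steps when excitation is normalized by $1+|(x,u)|^2/b^2$, and assert that the normalization can be dropped. We show that the normalization governs the regret. For general concave normalizers we prove upper and lower bounds in terms of one explicit functional. For their normalizer, the optimal dependence on $m$ is $\Theta(b^2\ln(m)/\Delta)$ over a wide range of $b$. Without normalization, every algorithm can be forced to incur regret $2^{\Omega(m)}$. If excitation of arbitrarily large variance is informative, which is their own unnormalized assumption, the optimal dependence is $\exp(\tilde\Theta(\ln(m)/\Delta))$, the exponential of the asserted rate.

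## 1 Introduction

A decision-maker who controls an unknown system without resets pays for slow learning twice. Each wrong action has an immediate cost, and it may also move the system to a larger state, where the next wrong action costs more. Persistence of excitation limits the time needed for learning: $m$ models with separation $\Delta$ can be told apart in about $H:=\ln(m)/\Delta$ steps. This article asks when it also limits the cost of those steps.

Muehlebach, He and Jordan (2025), henceforth MHJ, state that the cost is proportional to $H$. Their excitation condition and their algorithm both divide prediction errors by $1+|(x,u)|^2/b^2$. They regard this factor as a convenience, and assert in their Sec. 2 and App. F that the same rates hold for $b=\infty$, the condition used in system identification. We replace the factor by a general normalizer $w(|(x,u)|^2)$ and determine how far their result extends.

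Our contributions are the following.

- We bound the minimax regret from above and below by the same functional of $w$. A cost of order $H$ is possible for linear normalizers. The normalizer $(1+r)^\alpha$ forces $H^{1/\alpha}$, and a constant normalizer forces $2^{\Omega(m)}$.
- The upper bound is attained by least squares with *unnormalized* errors and a state-dependent excitation rule. The algorithm of MHJ can incur regret $e^{\Omega(H)}$ even under the linearly normalized condition.
- Under the exact assumption of MHJ's App. F, we prove a lower bound $\exp(\Omega(H/\ln^3H))$ in dimension $O(\ln H)$, and an upper bound whose dependence on $H$ is $\exp(O(H))$. No algorithm therefore achieves the rate asserted for $b=\infty$.

Exponential transients are familiar when no excitation is assumed. The switching controller of Li et al. (2023) has a cost exponential in the number of destabilizing candidates. They explain this informally by the need to try each candidate, and our examples build on that intuition. Chen and Hazan (2021) and Tsiamis et al. (2022) prove lower bounds exponential in the dimension for linear systems. Xie and Guo (2000) show that a large enough Lipschitz ball of models cannot be stabilized at all. Our examples are finite classes in which every controller reveals information about every model, and the cost can still be doubly exponential in the dimension.

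A second line of work bounds the *time* needed to select a model. Chatzikiriakos and Iannelli (2024) give upper and lower bounds for finite sets of linear systems. Sun and Jadbabaie (2026a,b) treat partially observed linear systems, and reach an identification time polylogarithmic in $m$ when each controller can evaluate all models. Raginsky (2010) derives information-theoretic lower bounds for persistently exciting controllers. For cost, H. Li (2026) obtains almost-sure asymptotic rates for least-squares regulators. To our knowledge, MHJ's bound is the only earlier one for our setting, and the accompanying lower bound is logarithmic in $m$.

Sec. 2 states the results, Sec. 3 contains the main arguments, and Sec. 4 concludes. The remaining proofs are in the appendix.

## 2 Problem formulation and summary

We use setting S1 of MHJ with unit noise variance:
$$x_{k+1}=f(x_k,u_k)+n_k,\qquad x_1=0,\qquad n_k\sim\mathcal N(0,I)\ \text{independent}.$$
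The dynamics $f=f^{i^*}$ belong to a known set $\{f^1,\dots,f^m\}$ with $m\ge2$. Each model has a policy $\mu^i$ and a benchmark cost $\gamma^i$. We write $z=(x,u)\in\mathbb R^{d_\mathrm x}\times\mathbb R^{d_\mathrm u}$ and $d=d_\mathrm x+d_\mathrm u$. The policy regret for the stage cost $l$ is
$$\mathcal R_N=\sum_{k=1}^N\mathrm E[l(z_k)]-N\gamma^{i^*}.$$
Lower bounds apply to all causal randomized algorithms, including those that know $N$ and use inputs of any size.

**Assumption 1.** There is $L\ge1$ such that $|x|^2/L\le l(z)\le L(d+|z|^2)$ and the following holds for each $i$. The maps $f^i$ and $\mu^i$ are $L$-Lipschitz and have norm at most $L\sqrt d$ at the origin, and $0\le\gamma^i\le Ld$. Some function $V^i$ with $0\le V^i(x)\le L(d+|x|^2)$ satisfies
$$V^i(x)\ge \mathrm E[l(x,u)+V^i(f^i(x,u)+n)]-\gamma^i-Ld_\mathrm u\sigma_\mathrm u^2\tag{1}$$
for all $x$ and $\sigma_\mathrm u\in[0,1]$, where $u\sim\mathcal N(\mu^i(x),\sigma_\mathrm u^2I)$ and $n\sim\mathcal N(0,I)$ are independent.

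This combines the Bellman-type inequality of MHJ, the growth bounds that follow from their smoothness conditions, and the coercivity under which they discuss boundedness. Our examples also satisfy their Ass. 1 and 2 as stated.

A *normalizer* is a concave nondecreasing function $w$ on $[0,\infty)$ with $1\le w(r)\le1+r$. For such a function, $w(r)/r$ is nonincreasing.

**Assumption 2.** There are an integer $M\ge1$ and $\Delta\in(0,1]$ such that, for all $i\ne j$, $q$, $x_1$ and $\sigma_\mathrm u\in(0,1]$,
$$\frac1M\sum_{k=1}^M\mathrm E\left[\frac{|f^i(z_k)-f^j(z_k)|^2}{w(|z_k|^2)}\right]\ge\Delta\sigma_\mathrm u^2.\tag{2}$$
Here $x_{k+1}=f^j(z_k)+n_k$ and $u_k=\mu^q(x_k)+n_{\mathrm uk}$, with independent $n_{\mathrm uk}\sim\mathcal N(0,\sigma_\mathrm u^2I)$.

MHJ's Ass. 3 requires (2) with $w(r)=1+r/b^2$ for *all* $\sigma_\mathrm u>0$. No two Lipschitz models satisfy this, because the left-hand side is then bounded in $\sigma_\mathrm u$. A cap on $\sigma_\mathrm u$ is needed, and we place it at the noise level. Without normalization no cap is needed, which gives the assumption of their App. F, imposed here for each possible true model.

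**Assumption 3.** Ass. 2 holds with $w\equiv1$, for all $\sigma_\mathrm u>0$, and with right-hand side $\Delta(\sigma_\mathrm u^2+d_\mathrm x)$.

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and $M$ and may change from line to line. The central quantities are
$$\Psi_w(R)=\int_1^R\frac{w(r)}r\,\mathrm dr,\qquad G_w(m,\Delta)=\sup_{R\ge1}\ R\,\min\{1,\ m\,e^{-\Delta\Psi_w(R)}\}.$$
Under a wrong policy, $|x|^2$ may grow geometrically, and a step at level $r$ yields information of order $\Delta w(r)$. Hence $\Delta\Psi_w(R)$ measures what has been learned on reaching level $R$. The functional $G_w$ weighs that level by the probability of still being wrong.

Our algorithm works in blocks $j=0,1,\dots$ of $M$ steps. Let $X_j=x_{jM+1}$ and $D=d+\ln(1/\Delta)$.

> **Algorithm 1** (parameter $\beta$). At the start of block $j$:
>
> 1. Choose $i_j$ minimizing $s_j^i=\sum_{k\le jM}|x_{k+1}-f^i(z_k)|^2$.
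> 2. Compute $S_j=\sum_{t=0}^j(1+|X_t|^2/D)$.
> 3. Call the block *excited* if fewer than $\beta\ln(mS_j)$ earlier blocks were excited.
> 4. Apply $\mu^{i_j}$ for $M$ steps. If the block is excited, add independent $\mathcal N(0,I)$ noise to each input.

The algorithm needs neither $w$ nor $N$. Our results are as follows.

**Theorem 2.1** (upper bound). *Let Ass. 1 and 2 hold, and set $\tilde w(r)=\min\{w(Dr),1+r\}$. With $\beta=8/(\kappa\Delta)$ and $\kappa=\kappa(L,M)$ from Lemma 3.1, Alg. 1 satisfies, for all $N$,*
$$\mathcal R_N\le C\,D\,G_{\tilde w}(m,c\Delta)+C\,d_\mathrm u\ln(mN)/\Delta.$$
*Since $\tilde w\ge w$, the same bound holds with $G_w$ in place of $G_{\tilde w}$.*

**Theorem 2.2** (lower bound). *For every normalizer $w$, every $m\ge256$ and every $\Delta\in(0,1]$, there is an instance that satisfies Ass. 1 and 2 with $M=1$, a universal $L$ and $d=O(\ln m)$, on which every algorithm has*
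$$\max_{i^*}\mathcal R_N\ge\min\{G_w(m,340\Delta),\ 2^{\sqrt m/2}\}\qquad\text{for all }N\ge m.$$
*If $w\equiv1$ and $\Delta\le1/68$, the lower bound improves to $2^{\lfloor m/2\rfloor}$.*

**Theorem 2.3** (unbounded excitation).

*(a) Under Ass. 1 and 3, for each $N\ge2$ some algorithm has $\mathcal R_N\le d^2\,m^{C/\Delta}\ln N$.*

*(b) Let $\ell\ge4$ and $2\le J\le2^\ell$ be integers, and let $h=\lceil\log_2(6J\ell)\rceil$. There is an instance that satisfies Ass. 1 and 3 with $M=2$, a universal $L$, and*
$$m=J(2^\ell-1),\qquad d=O(h),\qquad\Delta=1/(384Jh^3),$$
*on which every algorithm has $\max_{i^*}\mathcal R_N\ge m^{J-1}/16-1$ for all $N\ge J\ell$.*

Below the ceiling $2^{\sqrt m/2}$, the transient terms in Thms. 2.1 and 2.2 differ only in the constant multiplying $\Delta$ and in a factor $O(D)$. On the hard instances, $D=O(\ln(m/\Delta))$. The identity $G_w=\sup_{s\ge0}e^{-s}\Psi_w^{-1}(H+s/\Delta)$ gives the following values.

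| $w(r)$ | $G_w(m,\Delta)$ |
|---|---|
| $1+r/b^2$, $b\ge1$ | at least $\min\{b^2H/2,\,e^{H/2}\}$, at most $O(b^2H)$ |
| $(1+r)^\alpha$, $0<\alpha\le1$ | $\Theta_\alpha(H^{1/\alpha})$ |
| $\ln(e+r)$ | $\exp\Theta(\sqrt H+1/\Delta)$ |
| $1$ | $\infty$ for $\Delta<1$ |

In the first row $\tilde w(r)=1+r\min\{1,D/b^2\}$, so Thm. 2.1 reads
$$\mathcal R_N\le C(b^2+D)\ln(m)/\Delta+Cd_\mathrm u\ln(N)/\Delta.\tag{3}$$
By Thm. 2.2, the first term is optimal up to a constant whenever $b^2\ge D$ and $b^2H\le\min\{m^{c/\Delta},2^{\sqrt m/2}\}$. MHJ's constants contain $b^2$ through the learning rate. This factor can thus be removed from the $\ln N$ term, but in this range not from the $\ln m$ term.

In Thm. 2.3(b), $H\asymp J\ell h^3$ and $h\asymp\ln H$, so the lower bound is $\exp(\Omega(H/\ln^3H))$. For example, take $J=3$ and $N=m$. The rate asserted for $b=\infty$ is then $\ln m$ times a power of $\ln\ln m$, while the regret is at least of order $m^2$.

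Finally, the change of algorithm in (3) is necessary.

**Proposition 2.4.** *Take the instance of Thm. 2.2 with $w(r)=1+r/b^2$, $b^2\ge d$, and $m$ larger than a universal constant. Run MHJ's Alg. 1, which samples $i_k$ with probability proportional to*
$$\exp\Big(-\eta\sum_{j<k}|x_{j+1}-f^i(z_j)|^2/w(|z_j|^2)\Big)$$
*and adds isotropic Gaussian noise to $\mu^{i_k}(x_k)$. For any $\eta\in(0,1/4]$, any variance schedule and any $N\ge m$, it has $\mathcal R_N\ge\min\{m^{c/\Delta},4^{\sqrt m}\}$.*

## 3 Summary of the analysis

### 3.1 Upper bound for a general normalizer

Wrong model choices and large states tend to occur together. The proof of MHJ's Thm. 3.2 overlooks this when it replaces $\mathrm E[V(x_k)\mid i_k\ne i^*]$ by $\mathrm E[V(x_k)]$. We control both with one supermartingale.

Write $\Psi=\Psi_{\tilde w}$, and let $\mathcal F_j$ be the history at the start of block $j$. Let $\delta_j^i$ be the increment of $s^i-s^{i^*}$ over that block. Set
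$$g_j=1+\Psi(S_{j+1})-\Psi(S_j)$$
if the block is excited, and $g_j=0$ otherwise. The following lemma, proved in App. A, says that growth of the state produces evidence against every wrong model.

**Lemma 3.1.** *There is $\kappa=\kappa(L,M)>0$ such that, for all $j$ and $i\neq i^*$,*
$$\mathrm E[\exp(-\delta_j^i/12+\kappa\Delta g_j)\mid\mathcal F_j]\le1.$$
*Moreover, $U=\sup_jS_{j+1}/S_j$ satisfies $\mathrm E[U^2]\le C$.*

**Proposition 3.2.** *Let $S^*=\sup\{S_j:i_j\ne i^*\}$, with $\sup\emptyset=0$, and let $G=G_{\tilde w}(m,\kappa\Delta/8)$. Then $\mathrm E[S^*]\le CG$.*

*Proof.* Let $I_j=\sum_{t<j}g_t$. By Lemma 3.1,
$$Z_j=\frac1m\sum_{i\ne i^*}\exp\big(-(s_j^i-s_j^{i^*})/12+\kappa\Delta I_j\big)$$
is a nonnegative supermartingale with $Z_0\le1$. Put $W=\max\{1,\sup_jZ_j\}$. Ville's inequality gives $\Pr(W>t)\le1/t$, so $\mathrm E[W^{1/2}]\le2$.

Fix $j$ with $i_j\ne i^*$. Then $s_j^{i_j}\le s_j^{i^*}$, and hence $\kappa\Delta I_j\le\ln(mW)$. By the definition of $G$,
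$$R\ge1\ \text{ and }\ \Psi(R)\le I_j\quad\Longrightarrow\quad R\le W^{1/8}G.\tag{4}$$
If all earlier blocks were excited, then $\Psi(S_j)\le I_j$, because $S_0=1$. In that case $S_j\le W^{1/8}G$.

Otherwise, let $t<j$ be the last unexcited block. At least $\beta\ln(mS_t)$ excited blocks precede it, so $8\ln(mS_t)\le\kappa\Delta I_j\le\ln(mW)$. This gives $S_t\le W^{1/8}$. Blocks $t+1,\dots,j-1$ are excited and $\tilde w$ is nondecreasing, so
$$I_j\ge\Psi(S_j)-\Psi(S_{t+1})\ge\Psi(S_j/S_{t+1}).$$
By (4), $S_j/S_{t+1}\le W^{1/8}G$.

In both cases $S_j\le UW^{1/4}G$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Thm. 2.1.* Let $V=V^{i^*}$, and sum $l(z_k)+V(x_{k+1})-V(x_k)-\gamma^{i^*}$ over $k\le N$. In blocks with $i_j=i^*$ we apply (1). In any other block, linear growth bounds the conditional expectation of the block's contribution by $C(d+|X_j|^2)$. These bounds sum to at most $CDS^*$. With $T_N\le N$ the number of excited steps, Prop. 3.2 gives
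$$\mathcal R_N\le CDG+Ld_\mathrm u\mathrm E[T_N].\tag{5}$$

It remains to bound $\mathrm E[T_N]$. Coercivity and (5) give $\sum_{k\le N}\mathrm E|x_k|^2\le CD(N+G)$. Hence the block $j$ containing step $N$ has $\mathrm E[S_j]\le C(N+G)$. The excitation rule gives $T_N\le M(1+\beta\ln(mS_j))$, so by Jensen's inequality
$$\mathrm E[T_N]\le\frac C\Delta\Big(\ln(mN)+\frac GN\Big).$$
If $N\ge1/\Delta$, the last term contributes at most $CDG$ to (5). If $N<1/\Delta$, we use $T_N\le1/\Delta$ instead. ∎

### 3.2 Lower bound for a general normalizer

All our examples have $l(z)=|x|^2$ and $f^i(x,\mu^i(x))=0$. Each $\mu^i$ is then optimal for its model, with $\gamma^i=d_\mathrm x$. Inequality (1) holds for all $\sigma_\mathrm u$ with $V^i=|x|^2$, once $L$ exceeds the squared Lipschitz constant of $f^i$. Furthermore,
$$\mathcal R_N=\Sigma-d_\mathrm x,\qquad\text{where}\quad\Sigma=\sum_{k<N}\mathrm E|f(z_k)|^2.\tag{6}$$

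**Lemma 3.3.** *For $n\ge2$ and $p=\lceil16\ln n\rceil$, there are unit vectors $\theta_1,\dots,\theta_n\in\mathbb R^p$ with $|\theta_i^\top\theta_j|\le1/2$ for $i\ne j$. The functions*
$$\phi_i(v)=\max\{0,\,10\,\theta_i^\top v-9|v|\}$$
*are 19-Lipschitz and satisfy $\phi_i(t\theta_i)=t$ for $t\ge0$. At any $v$, at most one of them is positive.*

*Proof.* Take independent normalized random sign vectors. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-p/8}\le2/n^2$, and there are fewer than $n^2/2$ pairs. If $\phi_i(v)$ and $\phi_j(v)$ were both positive, then $1.8|v|<(\theta_i+\theta_j)^\top v\le\sqrt3|v|$, which is impossible. The other claims are immediate. ∎

**The instance.** Apply the lemma with $n=m$. Let $x\in\mathbb R\times\mathbb R^p$ and $u=(v,v')\in\mathbb R^p\times\mathbb R^p$. Define
$$\rho(x)=\sqrt{d+|x|^2},\qquad a(x)=\sqrt{\Delta\,w(\rho(x)^2)},$$
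$$f^i(x,u)=\big(4\rho(x)-\phi_i(v),\ \ 5(a(x)\theta_i-v')\big),\qquad\mu^i(x)=\big(4\rho(x)\theta_i,\ a(x)\theta_i\big).$$
We say that an input *tries* $i$ if $\phi_i(v)>0$. The first coordinate grows geometrically until the true index is tried. The other coordinates transmit that index at the strength Ass. 2 requires.

Concavity gives $w'(r)\le\min\{1,w(r)/r\}$ almost everywhere, so $t\mapsto\sqrt{w(t^2)}$ is 1-Lipschitz. Also $a^2\le2\rho^2$. Hence Ass. 1 holds with a universal $L$.

For Ass. 2, note that $|f^i-f^j|^2\ge25\Delta w(\rho^2)$ everywhere, and that $\mathrm E|z_1|^2\le19\rho(x_1)^2$. By Jensen's inequality, $\mathrm E[1/w(|z_1|^2)]\ge1/(19\,w(\rho(x_1)^2))$. This proves (2) with $M=1$.

**Proposition 3.4.** *Fix an algorithm and $R>1$. Put $T=\lceil\log_4R\rceil$ and $B=34\Delta\Psi_w(R)$, and suppose that $T\le m/2$ and $N>T$. Then some model has $\mathcal R_N\ge Re^{-B}$. If in addition $T\le\sqrt m$ and $B\le\frac14\ln m$, then some model has $\mathcal R_N\ge R$.*

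*Proof.* We compare with a reference system, as in bandit lower bounds (Auer et al., 2002). Let $P_i$ be the law of the trajectory under $f^i$. Let $P_i'$ be its law when the term $\phi_i(v)$ is deleted from $f^i$, and $P_0$ its law when $a(x)\theta_i$ is deleted as well.

Write $\rho_k=\rho(x_k)$. Let $\tau$ be the first $k$ at which $\rho_k^2\ge R$, or at which $k\ge2$ and $\rho_k<2\rho_{k-1}$. For $k<\tau$ we have $4^k\le\rho_k^2<R$, so $\tau\le T$.

The intervals $[\rho_k^2/4,\rho_k^2]$ with $k<\tau$ lie in $[1,R]$ and have disjoint interiors. Each contributes at least $\frac34w(\rho_k^2)$ to $\Psi_w(R)$. Thus, on every path,
$$\sum_{k<\tau}25\,a(x_k)^2\le B.$$
Up to time $\tau$, the laws $P_i'$ and $P_0$ therefore differ by a predictable Gaussian mean shift of total energy at most $B$. Both likelihood ratios have second moment at most $e^B$. By Cauchy–Schwarz, every event $A$ determined by $z_1,\dots,z_\tau$ satisfies
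$$P_i'(A)^2\le e^BP_0(A),\qquad P_0(A)^2\le e^BP_i'(A).\tag{7}$$

Let $A_i$ be the event that $i$ is tried at some step $k\le\tau$. At most $T$ of these events occur, so we can fix $i$ with $P_0(A_i)\le T/m$.

Under $P_0$ or $P_i'$, the event $\rho_\tau^2<R$ requires the first coordinate of some $n_k$ to be below $-2^{k+1}$. Its probability is at most $\sum_{k\ge1}\exp(-2^{2k+1})<0.01$.

Let $\mathcal E=A_i^{c}\cap\{\rho_\tau^2\ge R\}$. The systems behind $P_i$ and $P_i'$ coincide until $i$ is tried, so $P_i(\mathcal E)=P_i'(\mathcal E)$. On $\mathcal E$ we have $|f^i(z_\tau)|^2\ge16R$. The first input tries $i$ with probability at most $1/2$, which gives $\Sigma\ge8d$. By (6),
$$\mathcal R_N\ge\Sigma/2\ge8R\,P_i'(\mathcal E).$$

Since $P_0(\mathcal E)\ge0.49$, (7) gives $P_i'(\mathcal E)\ge0.24\,e^{-B}$, which proves the first claim. Under the additional conditions, (7) gives $P_i'(A_i)\le m^{-1/8}\le1/2$. Then $P_i'(\mathcal E)\ge0.49$, which proves the second. ∎

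*Proof of Thm. 2.2.* Let $\Gamma_\Delta(R)=R\min\{1,me^{-\Delta\Psi_w(R)}\}$ and $R_0=2^{\sqrt m}$. If $B>\frac14\ln m$, then $e^{-B}\ge me^{-5B}$. The two claims of Prop. 3.4 therefore combine to
$$\max_{i^*}\mathcal R_N\ge\sup_{1\le R\le R_0}\Gamma_{170\Delta}(R).$$

If $\Gamma_{340\Delta}\le1$ on $(R_0,\infty)$, the right-hand side is at least $G_w(m,340\Delta)$. Otherwise $\Gamma_{340\Delta}(R_0)\ge1$, because $t\mapsto\ln\Gamma_{340\Delta}(e^t)$ is concave and vanishes at $0$. In that case
$$\Gamma_{170\Delta}(R_0)^2\ge R_0\,\Gamma_{340\Delta}(R_0)\ge R_0.$$
This proves the general bound.

For $w\equiv1$, take $R=4^{\lfloor m/2\rfloor}$ in Prop. 3.4. The resulting bound $R^{1-34\Delta}$ is at least $\sqrt R$ when $\Delta\le1/68$. ∎

Prop. 2.4 is proved in App. B. Normalizing the errors discards the extra information that large states provide.

### 3.3 Unbounded excitation

Under Ass. 3, a large input makes the noise negligible, so noise can no longer hide the true model. We instead make the models agree exactly at most points. The set system below is a short-code version of the standard integrality-gap example for set cover (Vazirani, 2001, Ch. 13).

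**Lemma 3.5.** *There are $m=J(2^\ell-1)$ nonempty sets $A_i\subset\{1,\dots,6J\ell\}$ with $|A_i\triangle A_j|\ge3\ell/2$ for $i\ne j$, such that every set of fewer than $J\ell$ points is disjoint from some $A_i$.*

*Proof.* A uniformly random linear map $\mathbb F_2^\ell\to\mathbb F_2^{6\ell}$ sends a given nonzero vector to a word of weight below $3\ell/2$ with probability at most $e^{-3\ell/4}<2^{-\ell}$. Hence a linear code of length $6\ell$, dimension $\ell$ and distance at least $3\ell/2$ exists.

Take $J$ disjoint copies of its coordinate set, and in each copy take the supports of all nonzero codewords. A set of fewer than $J\ell$ points meets some copy in fewer than $\ell$ coordinates. Some nonzero codeword vanishes on those coordinates. ∎

*Proof of Thm. 2.3(b).* Take $\theta_t$ and $\phi_t$ from Lemma 3.3 with $n=6J\ell$. Choose distinct open orthants $O_1,\dots,O_n$ of $\mathbb R^h$, and let $\chi_t(y)$ be the distance from $y$ to the complement of $O_t$.

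Let $x\in\mathbb R\times\mathbb R\times\mathbb R^h$ have last component $y$, and let $u=(v,v',v'')\in\mathbb R^p\times\mathbb R\times\mathbb R^h$. Fix $t_i\in A_i$ and define
$$f^i(x,u)=\Big(4\rho(x)-\sum_{t\in A_i}\phi_t(v),\ \ \sum_{t\in A_i}\chi_t(y)-v',\ \ v''\Big),$$
$$\mu^i(x)=\Big(4\rho(x)\theta_{t_i},\ \sum_{t\in A_i}\chi_t(y),\ 0\Big).$$
Each sum has at most one nonzero term and so equals a maximum of Lipschitz functions. Hence Ass. 1 holds with a universal $L$.

We next verify Ass. 3. For any initial state and any policy $\mu^q$, we have $y_2\sim\mathcal N(0,(1+\sigma_\mathrm u^2)I)$. Its orthant is independent of the absolute values of its coordinates. The orthant is indexed by an element of $A_i\triangle A_j$ with probability at least $(3\ell/2)2^{-h}\ge1/(8J)$. By a union bound, all absolute values exceed $\sqrt{1+\sigma_\mathrm u^2}/(2h)$ with probability at least $1/2$. Since $d_\mathrm x\le3h$,
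$$\frac12\mathrm E|f^i(z_2)-f^j(z_2)|^2\ge\frac{1+\sigma_\mathrm u^2}{128Jh^2}\ge\Delta(\sigma_\mathrm u^2+d_\mathrm x).$$

For the regret, let $f^0$ be the system obtained from the empty set, and let $T=\lfloor(J\ell-1)/2\rfloor$. Run the algorithm on all systems with the same noise and internal randomness. Under $f^0$, each step makes $\phi_t$ or $\chi_t$ positive for at most two indices $t$. By Lemma 3.5, in every realization some $f^i$ agrees with $f^0$ at $z_1,\dots,z_T$ and so produces the same trajectory.

Under $f^0$ we also have $\mathrm E_0[\rho_{k+1}^2]\ge16\,\mathrm E_0[\rho_k^2]$. Therefore
$$\sum_{i=1}^m\mathrm E_i|f^i(z_T)|^2\ge\mathrm E_0|f^0(z_T)|^2\ge16^Td\ge4^{J\ell-2}d\ge m^Jd/16,$$
where the last step uses $m\le4^\ell$. The claim follows from (6). ∎

Part (a) is proved in App. C. It replaces Gaussian excitation by designed inputs, each of which removes a fraction $c\Delta$ of the remaining pairs of models with certainty.

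## 4 Conclusion

Persistence of excitation guarantees regret of order $\ln(m)/\Delta$ when the discrepancy between models grows in proportion to the state. Slower growth has a price, which $G_w$ quantifies, and the unnormalized condition admits no bound logarithmic in $m$.

Several gaps remain. We do not address optimality of the $\ln N$ terms. Under Ass. 2 our bounds need not match above $2^{\sqrt m/2}$, and for $w\equiv1$ we prove only the lower bound. Under Ass. 3 the exponents differ by a factor $\ln^3H$. All our examples are nonlinear, so better rates may hold for linear candidates.

## A Details of Sec. 3.1

For a standard Gaussian vector and a locally Lipschitz function $F$ of it, we use the Poincaré inequality $\mathrm{Var}(F)\le\mathrm E|\nabla F|^2$. We also use the inequality of Gross (1975),
$$\mathrm E[F^2\ln F^2]-\mathrm E[F^2]\ln\mathrm E[F^2]\le2\,\mathrm E|\nabla F|^2.$$
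The next lemma is a standard application of Herbst's argument (see Ledoux, 2001).

**Lemma A.1.** *Let $Q\ge0$ be a function of a standard Gaussian vector such that $\sqrt Q$ is $\Lambda$-Lipschitz. Then $\mathrm{Var}(Q)\le4\Lambda^2\mathrm E[Q]$ and, for $\lambda>0$,*
$$\mathrm E[e^{-\lambda Q}]\le\exp\Big(-\frac{\lambda\,\mathrm E[Q]}{1+2\Lambda^2\lambda}\Big).$$

*Proof.* We have $|\nabla Q|^2\le4\Lambda^2Q$, which gives the variance bound. Let $\psi(\lambda)=-\ln\mathrm E[e^{-\lambda Q}]$. Gross's inequality for $F=e^{-\lambda Q/2}$ gives $\psi-\lambda\psi'\le2\Lambda^2\lambda^2\psi'$. Hence $(1/\lambda+2\Lambda^2)\psi(\lambda)$ is nondecreasing. Its limit at $0$ is $\mathrm E[Q]$. ∎

*Proof of Lemma 3.1.* Condition on $\mathcal F_j$. Let $\zeta\in\mathbb R^{Md}$ collect the standard Gaussian process and input noise of the block, the latter being unused if the block is not excited. For steps $k$ in the block, set $e_k=f(z_k)-f^i(z_k)$ and $Q=\sum_k|e_k|^2$.

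The quantities $z_k$, $X_{j+1}$ and $\sqrt Q$ are $C$-Lipschitz functions of $\zeta$. Let $\bar z_k$ and $\bar X$ be the values of the first two at $\zeta=0$, and put $Y=|\bar X|^2/D$. Linear growth gives
$$DY\le C(d+|\bar z_k|^2)\ \text{ for each }k,\qquad Y\le CS_j,\qquad S_{j+1}-S_j\le1+2Y+C|\zeta|^2/D.\tag{8}$$

*Step 1: the bound on $U$.* Since $S_j\ge j+1$, (8) gives $S_{j+1}/S_j\le C+C|\zeta|^2/(D(j+1))$. Also $\mathrm E|\zeta|^4\le CD^2$. Hence $\mathrm E[U^2]\le C+C\sum_j(j+1)^{-2}\le C$.

*Step 2: prediction errors.* We have $\delta_j^i=Q+2\sum_kn_k^\top e_k$. Each $e_k$ is determined before $n_k$ is drawn, so
$$A=\exp\Big(-\frac12\sum_kn_k^\top e_k-\frac Q8\Big)$$
has mean one. Moreover,
$$e^{-\delta_j^i/12}=(A\,e^{-Q/8})^{1/3}.\tag{9}$$
Jensen's inequality now proves the claim for unexcited blocks. From here on, the block is excited.

*Step 3: information.* We show that
$$\mathrm E[Q]\ge c\Delta\tilde w(Y).\tag{10}$$
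Ass. 2 gives $\mathrm E[Q]\ge\Delta$. This proves (10) when $Y\le Y_0$, where $Y_0$ is a large constant.

Let $Y>Y_0$. By (8), $|\bar z_k|^2\ge cDY$ for all $k$. Hence there is a constant $c_0>0$ such that, outside the event $\mathcal B=\{|\zeta|^2>c_0DY\}$, we have $w(|z_k|^2)\ge c\,w(DY)$ for all $k$. Since $\mathrm E[e^{|\zeta|^2/4}]=2^{Md/2}$, we have $\Pr(\mathcal B)\le e^{-c_0DY/8}$ for large $Y_0$.

Lemma A.1 and $\mathrm E[Q]\ge\Delta\ge e^{-D}$ give $\mathrm E[Q^2]\le Ce^D\mathrm E[Q]^2$. For large $Y_0$, it follows that
$$\mathrm E[Q\mathbf 1_{\mathcal B}]\le Ce^{D/2-c_0DY/16}\,\mathrm E[Q]\le\frac{\mathrm E[Q]}{1+DY}\le\frac{\mathrm E[Q]}{w(DY)}.$$
Splitting the expectation in (2) over $\mathcal B$ and its complement gives $\Delta\le C\,\mathrm E[Q]/w(DY)$. This proves (10). By Lemma A.1,
$$\mathrm E[e^{-Q/8}]\le\exp(-c\Delta\tilde w(Y)).\tag{11}$$

*Step 4: growth.* Since $\tilde w(r)/r$ is nonincreasing, $g_j\le1+(S_{j+1}-S_j)\tilde w(S_j)/S_j$, and $\tilde w(S_j)/S_j\le2$.

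We also have $Y\tilde w(S_j)/S_j\le C\tilde w(Y)$. For $Y\le S_j$, this follows from the monotonicity of $\tilde w(r)/r$. For $Y>S_j$, it follows from $Y\le CS_j$ and the monotonicity of $\tilde w$.

Thus (8) gives $g_j\le C\tilde w(Y)+C|\zeta|^2/D$. Since $\mathrm E[e^{t|\zeta|^2}]\le e^{2tMd}$ for $0\le t\le1/4$, all small $\kappa$ satisfy
$$\mathrm E[e^{3\kappa\Delta g_j}]\le\exp(C\kappa\Delta\tilde w(Y)).\tag{12}$$

By (9) and Hölder's inequality,
$$\mathrm E[e^{-\delta_j^i/12+\kappa\Delta g_j}]^3\le\mathrm E[A]\ \mathrm E[e^{-Q/8}]\ \mathrm E[e^{3\kappa\Delta g_j}].$$
By (11) and (12), the right-hand side is at most one for small enough $\kappa$. ∎

## B Details of Sec. 3.2

*Proof of Prop. 2.4.* Let $T=\max\{1,\lfloor\min\{H/1800,\sqrt m\}\rfloor\}$. We work under $P_{i^*}'$ and show that $i^*$ is unlikely to be tried in the first $T$ steps.

Fix $i\ne i^*$, and put $w_j=w(|z_j|^2)$ and $e_j=(0,\,5a(x_j)(\theta_{i^*}-\theta_i))$. Until $i$ or $i^*$ is tried, the normalized score of $i$ exceeds that of $i^*$ by
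$$\Xi_k^i=\sum_{j<k}(|e_j|^2+2n_j^\top e_j)/w_j.$$
Since $b^2\ge d$, we have $|e_j|^2\le75\Delta w(\rho_j^2)\le150\Delta w_j$. Since $w_j\ge1$, the process $\exp(\Xi_k^i-3\sum_{j<k}|e_j|^2/w_j)$ is a supermartingale. For $k\le T$, the subtracted term is at most $450\Delta(T-1)\le\frac14\ln m$.

By Ville's inequality and a union bound, $\Xi_k^i\le\frac32\ln m$ for all $i$ and all $k\le T$, except with probability $m^{-1/4}$. At each of these steps, at least $m-T$ wrong indices are still untried. So, while these bounds hold and $i^*$ is untried, a step samples $i^*$ with conditional probability at most $m^{3/8}/(m-T)$.

The input noise could also try $i^*$ when some $q\ne i^*$ is sampled. Let $v_\perp$ be the component of $v$ orthogonal to $\theta_q$. Trying $i^*$ requires $\theta_{i^*}^\top v_\perp>0.4|v_\perp|$, and $v_\perp$ is isotropic in dimension $p-1$. A cap $\{\omega:\omega_1\ge t\}$ of the unit sphere in $\mathbb R^n$ has measure at most $e^{-nt^2/2}$ (Ball, 1997). This event therefore has probability at most $e^{-0.08(p-1)}\le1/m$ per step.

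Summing over $T\le\sqrt m$ steps, $i^*$ is tried with probability $O(m^{-1/8})$. As in Prop. 3.4, $\rho_k$ at least doubles at every step, except with probability $0.01$. For large $m$, we therefore have $|f(z_T)|^2\ge16\cdot4^{T-1}d$ with probability at least $1/2$ under the true system. By (6), $\mathcal R_N\ge4^{T+1}$, which implies the claim. ∎

## C Details of Sec. 3.3

The following routine greedily separates pairs of hypotheses, a device from active learning (Golovin et al., 2010).

**Lemma C.1.** *Let Ass. 1 and 3 hold, and let $\nu\ge\sqrt d$. From any state, there is a routine of $K\le C\ln(m)/\Delta$ blocks that returns at most one model. Its inputs are $\mu^1(x_k)+\xi_k$ with $|\xi_k|^2\le Cd\nu^2/\Delta^2$. If $|n_k|\le\nu$ throughout, it returns the true model.*

*Proof.* For $\xi\in\mathbb R^{Md_\mathrm u}$, let $\Pi^i(\xi)$ be the noise-free $M$-step state trajectory of model $i$ from the current state under these inputs. If the noise is bounded by $\nu$, the observed trajectory is within $C_1\nu$ of $\Pi^{i^*}(\xi)$, for a constant $C_1$. Say that $\xi$ *separates* $i$ and $j$ if $|\Pi^i(\xi)-\Pi^j(\xi)|>2C_1\nu$.

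Along the noise-free trajectory of $j$, Lipschitz continuity gives $|f^i-f^j|\le C|\Pi^i-\Pi^j|$. Process noise moves that trajectory by at most $Cd$ in mean square. For $\xi\sim\mathcal N(0,\sigma^2I)$, Ass. 3 therefore gives
$$\Delta\sigma^2\le C\,\mathrm E|\Pi^i-\Pi^j|^2+Cd.$$
Take $\sigma^2=C_2\nu^2/\Delta$ with $C_2$ large, and set $Q=|\Pi^i-\Pi^j|^2/\sigma^2$. Then $\mathrm E[Q]\ge c\Delta$, and $\sqrt Q$ is $C$-Lipschitz in $\xi/\sigma$.

Lemma A.1 gives $\mathrm E[1-e^{-Q}]\ge4c_1\Delta$, with $c_1>0$ independent of $C_2$. Hence $\Pr(Q>2c_1\Delta)\ge2c_1\Delta$, and for large $C_2$ this event implies separation. By Markov's inequality, $|\xi|^2\ge\sigma^2Md/(c_1\Delta)$ has probability at most $c_1\Delta$.

Averaging over pairs, some $\xi$ below this norm bound separates at least a fraction $c_1\Delta$ of the pairs of surviving models. Apply it, and discard every model whose prediction is more than $C_1\nu$ from the observation. Each separated pair loses a member, whatever the noise. After $K=\lceil2\ln(m)/(c_1\Delta)\rceil$ blocks, no pair survives. ∎

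*Proof of Thm. 2.3(a).* We first record a stability property. For the closed loop $(f^q,\mu^q)$, (1) and the bounds on $l$ and $V^q$ give
$$\mathrm E[V^q(x_{k+1})]\le(1-L^{-2})\,\mathrm E[V^q(x_k)]+Cd,\qquad|x|^2\le L(V^q(x)+\gamma^q).$$
Hence $\mathrm E|x_{k_0+1}|^2\le|x_1|^2/4+Cd$ for some constant $k_0$ and every $x_1$. The state $x_{k_0+1}$ is $C$-Lipschitz in the noise. So arbitrary disturbances bounded by $\nu\ge\sqrt d$ give $|x_{k_0+1}|\le|x_1|/2+C\nu$. By iteration,
$$\sup_k|x_k|\le C(|x_1|+\nu).\tag{13}$$

The algorithm proceeds in stages $t=0,1,\dots$ with tolerances $\nu_t=2^t\nu_0$. A stage runs Lemma C.1 on all $m$ models. If no model is returned, the stage ends. If model $q$ is returned, the stage applies $\mu^q$ until $|x_{k+1}-f^q(z_k)|>\nu_t$ and then ends.

Let $\nu_*=\max_{k\le N}|n_k|$, and suppose that $\nu_*\le\nu_t$. Then stage $t$, if reached, does not end within the horizon. Within any stage, the routine and the final step obey linear growth. The other steps obey (13), with the residuals acting as disturbances. A stage therefore multiplies $|x|^2+\nu_t^2$ by at most $C^Kd/\Delta^2$. Consequently,
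$$|z_k|^2\le B^{t+1}\nu_t^2\quad\text{for all }k\le N,\qquad\text{where } B=d\,m^{C/\Delta}.$$

Now telescope $V^{i^*}$ as in the proof of Thm. 2.1. By (1), steps that apply the true policy without perturbation contribute at most zero in conditional expectation. Every other step contributes at most $C(d+|z_k|^2)$. If $\nu_*\le\nu_0$, there are at most $MK$ such steps.

Since $\Pr(\nu_*>\nu)\le N2^{d/2}e^{-\nu^2/4}$, we obtain
$$\mathcal R_N\le CKB\nu_0^2+C\sum_{t\ge1}N^2\,2^{d/2}\exp(-4^{t-2}\nu_0^2)\,B^{t+1}4^t\nu_0^2.$$
Choose $\nu_0^2=C_3(d+\ln(NB))$ with $C_3$ large. The series is then at most $C\nu_0^2$, and the bound $d^2m^{C/\Delta}\ln N$ follows. ∎
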